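# Action Switches and Returns in Continuous-Time Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time reinforcement learning (RL), the return distribution of a stochastic policy is defined through averaged dynamics that, in general, no single action generates. Agents imitate these dynamics by resampling actions on a grid, which takes order $1/\varepsilon$ action switches to reach accuracy $\varepsilon$. We ask how many switches are necessary. For nondegenerate diffusions whose drift is controlled by finitely many actions, we show that finitely many switches earn every expected return exactly, and we compute the minimum. Our main result concerns distributions. Unless an explicit matrix vanishes, earning the return distributions of $d$ given rewards to a small Wasserstein error $\varepsilon$ costs $\Theta(\sqrt{d\log(1/\varepsilon)})$ expected switches in the worst case. The upper bound needs no regularity of the rewards, and the lower bound holds for smooth ones. When actions control the diffusion instead, order $1/\varepsilon$ switches can be necessary.

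## 1 Introduction

Actuators wear and trades carry fees, so an agent operating in real time pays whenever it changes its action. The standard continuous-time model of a stochastic policy $\pi$ hides this cost. It averages the dynamics over $\pi$, as though the action were redrawn at every instant [17]. Wiltzer et al. [18] define the return distribution $\eta^\pi$ through these averaged dynamics and use it as the baseline of their superiority distribution. To relate $\eta^\pi$ to actual agents, they say that a state-action process *follows* $\pi$ if, at each time, the action has conditional law $\pi$ given the state. They note that constructing such processes is generally open [18, Appendix A].

The usual substitute draws a fresh action every $h$ units of time. Jia et al. [12] proved that its weak error is of order $h$ for regular data. Accuracy $\varepsilon$ is then bought with order $1/\varepsilon$ switches.

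This leaves a basic question about the baseline: *how often must an agent that follows $\pi$ change its action in order to earn $\eta^\pi$?* We answer it for drift-controlled diffusions, with four contributions.

**Exact Values with Finitely Many Switches.** First, we construct an agent that follows $\pi$ exactly and has a finite expected number of switches. We give the smallest possible number in closed form.

**Return Distributions with Few Switches.** Second, we show that $O(\sqrt{d\log(1/\varepsilon)})$ further switches reproduce the return distributions of any $d$ bounded measurable rewards to accuracy $\varepsilon$. For one reward and a large budget of $N$ switches, the error is at most $e^{-cN^2}$.

**A Matching Lower Bound.** Third, we prove that this order is optimal in both $d$ and $\varepsilon$ whenever an explicit matrix is not identically zero. So the cost of values is bounded, while the worst-case cost of even one return distribution is not.

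**Drift versus Diffusion Control.** Fourth, we exhibit a diffusion-controlled problem in which $N$ switches leave an error of order at least $1/N$.

## 2 Setting

**Notation:** We write $W_p$, $p\in[1,\infty)$, for the Wasserstein distance, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $y^\pm$ for the positive and negative parts of $y$. The variable $\mathcal N$ is a standard Gaussian. Constants $c,C>0$ may change from line to line. They depend only on the dynamics, the policy, the initial state, the horizon, and the discount.

### 2.1 MDPs and Policies

Fix a horizon $T<\infty$, a discount $\gamma\in(0,1]$, an initial state $x_0\in\mathbb R^n$, and a finite action set $\mathcal A$. At time $s$ and state $x$, action $a$ has drift $b_a(s,x)$ and probability $\pi_a(s,x)$. The following assumption holds everywhere except in Proposition 5.2.

**Assumption 2.1.** The diffusion $\sigma(s,x)$ does not depend on the action and has a bounded inverse. The functions $b_a$, $\sigma$, and $\pi_a$ are smooth and bounded, with bounded derivatives, and $\pi_a>0$.

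With $b^\pi:=\sum_a\pi_ab_a$, the averaged dynamics and their generator are
$$
dX^\pi_s=b^\pi(s,X^\pi_s)\,ds+\sigma(s,X^\pi_s)\,dB_s,\qquad \mathcal L:=\partial_s+b^\pi\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2),
$$
where $X^\pi_0=x_0$. We denote the density of $X^\pi_s$ by $\rho_s$.

A *reward* is a pair $(r,f)$ of measurable functions with $|r|\le1$ and $|f(x)|\le1+|x|$. Its return along a path $X$ and its return distribution are
$$
G(X):=\int_0^T\gamma^sr(s,X_s)\,ds+\gamma^Tf(X_T)\qquad\text{and}\qquad\eta^\pi:=\operatorname{law}G(X^\pi).
$$

### 2.2 Agents and their Switches

**Definition 2.2.** An *agent* is an adapted pair $(X,A)$ on a filtered probability space with a Brownian motion $B$, such that $A$ is right-continuous, takes values in $\mathcal A$, has finitely many jumps, and
$$
dX_s=b_{A_s}(s,X_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad X_0=x_0.
$$
Its *switching number* $N(A)$ is the expected number of jumps of $A$. It *follows* $\pi$ if $\mathbf P(A_s=a\mid X_s)=\pi_a(s,X_s)$ for all $s$ and $a$.

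An agent may randomize, remember the past, and use the model. Only its switches are counted.

## 3 The Switching Number of a Policy

This section determines the cost of following $\pi$. We begin with a simple case of the mimicking theorem [11, 6]. All proofs are in Appendix A.

**Proposition 3.1.** *If $(X,A)$ follows $\pi$, then $\operatorname{law}X_s=\operatorname{law}X^\pi_s$ for every $s$. Hence $\mathbf E\,G(X)=\mathbf E\,G(X^\pi)$ for every reward.*

An agent that follows $\pi$ must therefore keep the density $\pi_a\rho_s$ on action $a$. The dynamics of action $a$ do not maintain this density by themselves. Define
$$
g_a:=\pi_a(b_a-b^\pi)-\sigma\sigma^\top\nabla\pi_a,\qquad j_a:=\mathcal L\pi_a+\nabla\cdot g_a+g_a\cdot\nabla\log\rho. \tag{3.1}
$$
Both families sum to zero over $a$. The quantity $j_a\rho$ is the net rate at which switching has to move probability into action $a$.

**Theorem 3.2.** *Agents that follow $\pi$ exist. The minimum of their switching numbers is attained and equals*
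$$
N^\pi:=\frac12\sum_a\mathbf E\int_0^T|j_a(s,X^\pi_s)|\,ds<\infty .
$$

One agent with $N^\pi$ expected switches thus earns the value of $\pi$ for all rewards at once.

## 4 The Distributional Switching Number

Return distributions depend on the joint law of the states at different times, so Proposition 3.1 does not determine them. This section measures what they add to the cost.

**Definition 4.1.** Given $d$ rewards, with returns $G_i$ and return distributions $\eta^\pi_i$, an agent is *$(\varepsilon,p)$-accurate* if $W_p(\operatorname{law}G_i(X),\eta^\pi_i)\le\varepsilon$ for every $i$. The *distributional switching number* is
$$
N_p(d,\varepsilon):=\sup_{d\text{ rewards}}\ \inf\{N(A):(X,A)\text{ follows }\pi\text{ and is }(\varepsilon,p)\text{-accurate}\}.
$$

Our bounds involve a constant and a matrix field:
$$
K^2:=\mathbf E\int_0^T\Big(\sum_a|\sigma^{-1}g_a|(s,X^\pi_s)\Big)^2ds,\qquad\Gamma:=\sum_ab_a\,g_a^\top .
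$$
If $\pi$ does not depend on the state, $\Gamma$ is the covariance of the drift under $\pi$.

**Theorem 4.2.** *For all $d\ge1$, $\varepsilon>0$, and $p\in[1,\infty)$,*
$$
N_p(d,\varepsilon)\le N^\pi+\frac K2\sqrt{d\log\Big(1+\frac{16pT^2}{\varepsilon^2}\Big)} .
$$
*The agent achieving this bound also matches the joint law of the $d$ returns, to within $\sqrt d\,\varepsilon$ in the Euclidean $W_p$ distance.*

The agent tracks its accumulated rewards, offset by a small random vector, and follows $\pi$ conditionally on this enlarged state. Its extra switching rate is controlled by the square root of a Fisher information. The time integral of that information is an entropy increase, which is $O(d\log(1/\varepsilon))$ however irregular the rewards are.

No other strategy does better in the worst case.

**Theorem 4.3.** *Suppose $\Gamma\not\equiv0$. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $1\le d\le\varepsilon^{-1/75}$, and every $p$,*
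$$
N_p(d,\varepsilon)\ge c\sqrt{d\log(1/\varepsilon)} .
$$
*The rewards witnessing this bound have $f=0$ and $r$ smooth and $1$-Lipschitz.*

The proof stores coarse observations of the path in the ternary digits of the returns. At accuracy $\varepsilon$, the $d$ returns hold $m\asymp d\log(1/\varepsilon)$ observations. Reproducing their correlations takes order $\sqrt m$ switches. We have not optimized the exponent $1/75$.

When the drifts are affinely independent, as with two actions whose drifts differ everywhere, the two theorems cover every policy.

**Corollary 4.4.** *Suppose the vectors $b_a(s,x)$, $a\in\mathcal A$, are affinely independent at every $(s,x)$, and fix $p$. Then one of the following holds.*

1. *Every $g_a$ vanishes, and one agent with switching number $N^\pi$ follows $\pi$ and earns $\eta^\pi$ exactly for every reward.*
2. *$N_p(d,\varepsilon)\asymp\sqrt{d\log(1/\varepsilon)}$ throughout the range of Theorem 4.3.*

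Appendix A.1 of [18] argues that every process following $\pi$ has return distribution $\eta^\pi$. Theorems 3.2 and 4.3 show that this implication fails: the mimicking theorem identifies only the one-time marginals. The main results of [18] concern the averaged dynamics directly and do not use the implication.

### 4.1 Algorithmic Considerations

The agent of Theorem 4.2 is explicit. Let $R$ be a smooth approximation of $(\gamma^sr_i)_{i\le d}$, and let $\delta=\varepsilon/(4\sqrt p)$.

1. Draw $A_0\sim\pi(0,x_0)$ and, independently, a centered Gaussian $\xi$ with covariance $\delta^2I_d$.
2. Track $Z_s=\xi+\int_0^sR(u,X_u)\,du$.
3. Let $\bar\rho_s$ be the density of $(X_s,Z_s)$ under the averaged dynamics. Define $\bar j_a$ by (3.1), with $\nabla_x\log\bar\rho$ in place of $\nabla\log\rho$.
4. Switch from $a$ to $a'\neq a$ at the rate
$$
Q_{aa'}:=\frac{\bar j_a^-\,\bar j_{a'}^+}{\pi_a\sum_{a''}\bar j_{a''}^+},\qquad\text{with }0/0:=0. \tag{4.1}
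$$

Unlike grid sampling, this agent observes the state continuously and needs the model, including the score $\nabla_x\log\bar\rho$. We make no claim about the cost of learning that score.

## 5 Examples

### 5.1 Drift Control

Let $n=1$, $\mathcal A=\{-1,1\}$, $b_a=a$, $\sigma=1$, $x_0=0$, and $T=\gamma=1$. Let $\pi$ be uniform, so that $X^\pi$ is a Brownian motion. Then $g_a=a/2$ and $K=\Gamma=1$.

The agent of Theorem 3.2 reverses its action at rate $(A_sX_s/s)^+$, and $N^\pi=\mathbf E|\mathcal N|\approx0.80$. By Theorem 4.2, fewer than $3.6$ expected switches reproduce the return distribution of any given reward to within $10^{-6}$ in $W_1$.

Particular rewards can be matched exactly. For the unbounded reward $r(s,x)=x$, Lemma A.1 below applies with $\xi=0$. The score is $6z/s^2-4x/s$ and has variance $4/s$, so $2\,\mathbf E|\mathcal N|\approx1.60$ expected switches earn $\eta^\pi$ exactly.

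In this example, the lower bound does not depend on the requirement to follow $\pi$.

**Proposition 5.1.** *For this MDP and policy, Theorem 4.3 remains true when the infimum in Definition 4.1 runs over all $(\varepsilon,p)$-accurate agents.*

The first case of Corollary 4.4 also occurs in this MDP, for the policy $\pi_a(x)=e^{ax}/(2\cosh x)$.

### 5.2 Diffusion Control

Now let $dX_s=\sigma_{A_s}dB_s$ on $\mathbb R$, with two actions of variances $\sigma_a^2\in\{\frac12,\frac32\}$. Keep $x_0=0$, $T=\gamma=1$, and $\pi$ uniform. The averaged process has the averaged variance [17, 18], so it is again a Brownian motion.

**Proposition 5.2.** *For every $N\ge0$, there is a reward for which every agent with $N(A)\le N$ satisfies $W_1(\operatorname{law}G(X),\eta^\pi)\ge c/(1+N)$.*

The two examples have the same return distributions $\eta^\pi$. The worst-case cost of accuracy $\varepsilon$ is of order $\sqrt{\log(1/\varepsilon)}$ in the first and at least of order $1/\varepsilon$ in the second.

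## 6 Related Work

The execution of stochastic policies by grid sampling is studied in [3, 7, 12]. The first-order rate of Jia et al. [12] is the closest quantitative result. Their scheme needs no model and covers controlled diffusions. We allow the agent to use the model and optimize over all switching strategies.

Answering a question of Yor in its weak form, Prokaj et al. [15] showed that a drift of $\pm1$ can be hidden so that the state is a Brownian motion in its own filtration. Their theorem places no budget on switches. The first case of Corollary 4.4 is an intertwining in the spirit of Rogers and Pitman [16]. Regime-switching processes with prescribed marginals appear in Jourdain and Zhou [13].

Several of our tools are borrowed. Minimal jump rates that realize a given probability flux go back to Bell [2], and in Section 5.1 they take the form used by the zig-zag sampler [5]. Adding accumulated reward to the state is standard in risk-sensitive control [1, 4]. Lemma A.2 is a conditional form of de Bruijn's identity, and its proof uses the backward-martingale view of entropy dissipation [8, 9]. The random offset plays the role of dither in quantization [19]. What we add is the link between this entropy and the number of switches, together with the matching lower bound.

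## 7 Conclusion

Under drift control, the values of a stochastic policy can be earned exactly with finitely many switches. When $\Gamma\not\equiv0$, earning $d$ of its return distributions to accuracy $\varepsilon$ takes order $\sqrt{d\log(1/\varepsilon)}$ switches in the worst case. We have not found the leading constant, and our hard rewards depend on time. The worst case over time-independent rewards and the exact order under diffusion control are not settled here.

## References

[1] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.

[2] J. S. Bell. Beables for quantum field theory. In *Speakable and Unspeakable in Quantum Mechanics*, 1987.

[3] C. Bender and N. T. Thuan. On the grid-sampling limit SDE. arXiv:2410.07778.

[4] M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

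[5] J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.

[6] G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 2013.

[7] R. Carmona and M. Laurière. Reconciling discrete-time mixed policies and continuous-time relaxed controls in reinforcement learning and stochastic control. arXiv:2504.21793.

[8] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

[9] J. Fontbona and B. Jourdain. A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations. *Ann. Probab.*, 2016.

[10] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[11] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.

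[12] Y. Jia, D. Ouyang, and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

[13] B. Jourdain and A. Zhou. Existence of a calibrated regime switching local volatility model. *Math. Finance*, 2020.

[14] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[15] V. Prokaj, M. Rásonyi, and W. Schachermayer. Hiding a constant drift. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.

[16] L. C. G. Rogers and J. Pitman. Markov functions. *Ann. Probab.*, 1981.

[17] H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *JMLR*, 2020.

[18] H. Wiltzer, M. G. Bellemare, D. Meger, P. Shafto, and Y. Jhaveri. Action gaps and advantages in continuous-time distributional reinforcement learning. *NeurIPS*, 2024.

[19] R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inform. Theory*, 1992.

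## A Proofs

We use two standard consequences of Assumption 2.1. First, $\rho$ is positive and smooth for $s>0$, and [10, Chapters 1, 2, and 9]
$$
\rho_s(x)+\sqrt s\,|\nabla\rho_s(x)|\le Cs^{-n/2}e^{-c|x-x_0|^2/s}. \tag{A.1}
$$
Second, $\vartheta_a:=\sigma^{-1}(b_a-b^\pi)$ is bounded. By Girsanov's theorem [14, Section 3.5] and the Cauchy–Schwarz inequality, every agent and every path functional $\Phi\ge0$ satisfy
$$
\mathbf E\,\Phi(X)\le C\,\|\Phi(X^\pi)\|_2. \tag{A.2}
$$
Likewise, given the past at a stopping time $\tau$, the next $2h$ units of an agent's path are within $C\sqrt h$, in total variation, of the averaged process started at $(\tau,X_\tau)$.

### A.1 The Switching Number of a Policy

*Proof of Proposition 3.1.* For $\varphi\in C_c^\infty$, let $u(s,x):=\mathbf E[\varphi(X^\pi_t)\mid X^\pi_s=x]$. This function has bounded derivatives and $\mathcal Lu=0$. By Itô's formula,
$$
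\mathbf E\varphi(X_t)-\mathbf E\varphi(X^\pi_t)=\int_0^t\mathbf E\big[(b_{A_s}-b^\pi)\cdot\nabla u\,(s,X_s)\big]ds .
$$
Conditioning on $X_s$ shows that the integrand is zero. ∎

One construction serves both Theorem 3.2 and Theorem 4.2. Let $d\ge0$, and let $R:[0,T]\times\mathbb R^n\to\mathbb R^d$ be smooth, with bounded derivatives of all positive orders. Let $\xi$ be a Gaussian vector, possibly zero, drawn at time $0$. Attach to each state process $X$ the enlarged state $Y_s:=(X_s,Z_s)$, where $Z_s:=\xi+\int_0^sR(u,X_u)\,du$. We write $Y^\pi$ when $X=X^\pi$.

**Lemma A.1.** *Suppose $Y^\pi_s$ has a density $\bar\rho_s$ that is positive and $C^1$ on $(0,T)\times\mathbb R^{n+d}$, with $\int_0^T\|\nabla_x\bar\rho_s\|_{L^1}ds<\infty$. Set $\bar j_a:=\mathcal L\pi_a+\nabla\cdot g_a+g_a\cdot\nabla_x\log\bar\rho$. Then the rates (4.1) define an agent such that, for all $t\in[0,T]$ and with $y=(x,z)$,*
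$$
\mathbf P(Y_t\in dy,\,A_t=a)=\pi_a(t,x)\,\mathbf P(Y^\pi_t\in dy),\qquad N(A)=\frac12\sum_a\mathbf E\int_0^T|\bar j_a(s,Y^\pi_s)|\,ds .
$$

*Proof.* **Step 1: a flux identity.** Let $\bar{\mathcal L}:=\mathcal L+R\cdot\nabla_z$ and $\bar{\mathcal L}_a:=\bar{\mathcal L}+(b_a-b^\pi)\cdot\nabla_x$. For functions $u_a(s,y)$, the product rule gives
$$
\bar{\mathcal L}(\pi_au_a)=\pi_a\bar{\mathcal L}_au_a+u_a\mathcal L\pi_a-g_a\cdot\nabla_xu_a .
$$
Suppose each $u_a$ is bounded and $C^{1,2}$, with bounded spatial derivatives and a time derivative of at most linear growth. Apply Itô's formula, and integrate the last term by parts against $\bar\rho_s$. Since $\bar j_a(s,Y_s^\pi)$ is integrable by hypothesis, we obtain
$$
\Big[\mathbf E\sum_a(\pi_au_a)(s,Y^\pi_s)\Big]_{s=0}^{s=t}=\mathbf E\int_0^t\sum_a\big(\pi_a\bar{\mathcal L}_au_a+\bar j_au_a\big)(s,Y^\pi_s)\,ds. \tag{A.3}
$$
Write $(Qu)_a:=\sum_{a'\neq a}Q_{aa'}(u_{a'}-u_a)$. Because $\sum_a\bar j_a=0$, the rates (4.1) satisfy
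$$
\sum_a\pi_a(Qu)_a=\sum_a\bar j_au_a,\qquad\sum_{a\ne a'}\pi_aQ_{aa'}=\frac12\sum_a|\bar j_a|. \tag{A.4}
$$

**Step 2: the agent.** On a space carrying $Y^\pi$, draw $A_0\sim\pi(0,x_0)$ independently. Using independent Poisson clocks, let $A$ jump at the rates $Q_{aa'}(s,Y^\pi_s)$. Along almost every path, $\pi_a$ is bounded below and $\bar j_a$ is integrable in time. So $A$ has finitely many jumps.

Now reweight the measure by the stochastic exponential $D$ of $\int_0^T\vartheta_{A_s}\cdot dB_s$. By Girsanov's theorem, the state acquires the drift $b_{A_s}$. The density process is continuous and starts at $1$, so the initial law and the jump rates are unchanged. This defines the agent.

**Step 3: its marginals.** Choose smooth, compactly supported rates $Q^k_{aa'}\ge0$ with
$$
\mathbf E\int_0^T\sum_{a\ne a'}\pi_a|Q_{aa'}-Q^k_{aa'}|(s,Y^\pi_s)\,ds\to0. \tag{A.5}
$$
Let $\mathbf E^k$ refer to the agent that Step 2 builds from $Q^k$, and fix $\varphi_a\in C_c^\infty(\mathbb R^{n+d})$. The system
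$$
\bar{\mathcal L}_au^k_a+(Q^ku^k)_a=0,\qquad u^k_a(t,\cdot)=\varphi_a,
$$
has a solution with the regularity required in Step 1. Indeed, the transition operators of $\bar{\mathcal L}_a$ and multiplication by $Q^k$ are bounded on each space $C_b^l$, so Duhamel iteration applies. By Itô's formula, $u^k$ is the conditional expectation of $\varphi_{A_t}(Y_t)$ under $\mathbf E^k$. In particular, $|u^k|\le\|\varphi\|_\infty$. By (A.3)–(A.5),
$$
\mathbf E\sum_a\pi_a(t,X_t^\pi)\varphi_a(Y^\pi_t)-\mathbf E^k\varphi_{A_t}(Y_t)=\mathbf E\int_0^t\sum_a\pi_a\big((Q-Q^k)u^k\big)_a(s,Y^\pi_s)\,ds\to0 .
$$

Before reweighting, and given $Y^\pi$, the action processes with rates $Q$ and $Q^k$ can be coupled to differ with probability at most $\int_0^T\sum_{a\ne a'}|Q_{aa'}-Q^k_{aa'}|\,ds$. This tends to zero in probability by (A.5). So the unweighted laws converge in total variation. The weight $D$ is the same path functional for all of them and has uniformly bounded second moment. Hence $\mathbf E^k\varphi_{A_t}(Y_t)\to\mathbf E\varphi_{A_t}(Y_t)$, which proves the first claim.

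Finally, $N(A)=\mathbf E\int_0^T\sum_{a'\ne A_s}Q_{A_sa'}(s,Y_s)\,ds$. The first claim and (A.4) give the second. ∎

*Proof of Theorem 3.2.* By (A.1), $\|\nabla\rho_s\|_{L^1}\le Cs^{-1/2}$. So $N^\pi<\infty$, and Lemma A.1 with $d=0$ gives an agent that follows $\pi$ with $N(A)=N^\pi$.

Conversely, let $(X,A)$ follow $\pi$ with $N(A)<\infty$. Take $u_a\in C_c^\infty((0,T)\times\mathbb R^n)$ with $|u_a|\le\frac12$. The process $u_{A_s}(s,X_s)$ starts and ends at zero, and each switch changes it by at most $1$. By Itô's formula, Proposition 3.1, and (A.3),
$$
N(A)\ge-\mathbf E\int_0^T\bar{\mathcal L}_{A_s}u_{A_s}(s,X_s)\,ds=\mathbf E\int_0^T\sum_a(j_au_a)(s,X^\pi_s)\,ds .
$$
The supremum of the right-hand side over $u$ is $N^\pi$. ∎

### A.2 The Distributional Switching Number

We start with the entropy bound behind Theorem 4.2.

**Lemma A.2.** *Suppose $|R_i|\le1$ for each $i$, and $\xi$ is centered with covariance $\delta^2I_d$, $\delta>0$. Then $Y^\pi_s$ has a density $\bar\rho_s(x,z)=\rho_s(x)\,q(s,x,z)$, where $q$ is positive and smooth for $0<s<T$, and*
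$$
\mathbf E\int_0^T|\sigma^\top\nabla_x\log q|^2(s,Y^\pi_s)\,ds\le d\log(1+T^2/\delta^2).
$$

*Proof.* Let $\phi$ be the density of $\xi$, and let $S_s:=\int_0^sR(u,X^\pi_u)\,du$. Then
$$
q(s,x,z)=\mathbf E[\phi(z-S_s)\mid X^\pi_s=x].
$$
Since $S$ is bounded, $q$ lies between two positive constants for each fixed $z$. Moreover, $|\partial_z^\alpha\bar\rho|\le C_{\alpha,\delta}\,\rho$ for every multi-index $\alpha$.

Let $\mathcal L^*$ be the formal adjoint of $\mathcal L$ in $(s,x)$. By Itô's formula, for every $z$ and $\alpha$,
$$
\mathcal L^*\partial_z^\alpha\bar\rho=R\cdot\nabla_z\partial_z^\alpha\bar\rho
$$
in the sense of distributions. These equations are uniformly parabolic, with smooth coefficients and locally bounded right-hand sides. Interior regularity, applied inductively to the whole family, bounds all derivatives locally. So $q$ is smooth.

Fix $z$. By the Markov property,
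$$
M_s:=q(s,X^\pi_s,z-S_T+S_s)=\mathbf E\big[\phi(z-S_T)\,\big|\,X^\pi_u,\ u\ge s\big].
$$
Thus $M$ is a continuous martingale in reversed time, bounded above and away from zero. Its bracket is the limit of sums of squared increments, which does not depend on the direction of time. The first and third arguments of $q$ are Lipschitz in $s$, so Taylor's formula identifies this limit as $\int|\sigma^\top\nabla_xq|^2ds$.

Let $\Phi(y):=y\log y$. For $0<s_1<s_2<T$, Itô's formula in reversed time and Jensen's inequality give
$$
\begin{aligned}
\frac12\mathbf E\int_{s_1}^{s_2}\frac{|\sigma^\top\nabla_xq|^2}{q}(s,X^\pi_s,z-S_T+S_s)\,ds
&=\mathbf E\Phi(M_{s_1})-\mathbf E\Phi(M_{s_2})\\
&\le\mathbf E\Phi\big(\phi(z-S_T)\big)-\Phi\big(\mathbf E\phi(z-S_T)\big).
\end{aligned}
$$
Let $s_1\downarrow0$ and $s_2\uparrow T$, and integrate over $z$. After translating $z$, the left-hand side becomes half the quantity in the statement. The right-hand side becomes $H(\xi+S_T)-H(\xi)$, where $H$ is differential entropy. Each coordinate of $\xi+S_T$ has variance at most $\delta^2+T^2$. Since Gaussians maximize entropy for given variances, this difference is at most $\frac d2\log(1+T^2/\delta^2)$. ∎

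*Proof of Theorem 4.2.* Approximate each $\gamma^sr_i$ in $L^{2p}(\rho_s(x)\,dx\,ds)$ by a smooth, compactly supported $R_i$ with $|R_i|\le1$. By (A.2), we can arrange that
$$
\Big\|\int_0^T(R-\gamma^sr)(s,X_s)\,ds\Big\|_p\le\varepsilon/4
$$
for $X^\pi$ and for every agent simultaneously, where $r=(r_i)_{i\le d}$. Take $\delta=\varepsilon/(4\sqrt p)$.

By (A.1) and Lemma A.2, the hypotheses of Lemma A.1 hold, and $\bar j_a=j_a+g_a\cdot\nabla_x\log q$. The resulting agent follows $\pi$. By the Cauchy–Schwarz inequality and Lemma A.2,
$$
N(A)\le N^\pi+\frac12\mathbf E\int_0^T\sum_a|\sigma^{-1}g_a|\,|\sigma^\top\nabla_x\log q|\,(s,Y^\pi_s)\,ds\le N^\pi+\frac K2\sqrt{d\log(1+T^2/\delta^2)} .
$$

Since $Y_T$ and $Y^\pi_T$ have the same law, so do $Z_{T,i}+\gamma^Tf_i(X_T)$ and its counterpart for $X^\pi$. Each differs from the corresponding return by at most $\varepsilon/4+\|\xi_i\|_p\le\varepsilon/2$ in $L^p$. The triangle inequality shows that the agent is $(\varepsilon,p)$-accurate. The same argument applies to the vector of returns, using $\|\xi\|_p\le\delta\sqrt{pd}$. ∎

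For the lower bound, let $\mathsf c$ be the $4$-periodic function equal to $1$ on $[-1,1)$ and $-1$ on $[1,3)$, and let $\mathsf s(y):=\mathsf c(y-1)$. Fix a compact interval $J\subset(0,T)$ with left endpoint $t_0$. For $m\ge1$, set $h:=|J|/(2m)$ and $t_i:=t_0+2ih$. A *test* is a family of path functionals
$$
F_i(X):=\chi_0(X_{t_i})\,\chi_1(X_{t_i+h})\,\chi_2(X_{t_i+2h}),\qquad0\le i<m .
$$
Each $\chi$ is, up to sign, a product of at most two factors of the form $1_U(x)$, $\mathsf c(v\cdot x/\sqrt h)$, or $\mathsf s(v\cdot x/\sqrt h)$. The ball $U$ and the nonzero vectors $v$ do not depend on $m$. Define
$$
\Delta_m:=\sum_{i<m}\big(\mathbf EF_i(X)-\mathbf EF_i(X^\pi)\big).
$$
The next two lemmas show that accuracy makes $\Delta_m$ small, while infrequent switching keeps it large.

**Lemma A.3.** *Fix a test. Let $\varepsilon$ be small, $d\le\varepsilon^{-1/75}$, $\ell:=\lceil\frac1{10}\log(1/\varepsilon)\rceil$, and $m:=d\ell$. There are $d$ rewards, with $f=0$ and $r$ smooth and $1$-Lipschitz, for which every $(\varepsilon,1)$-accurate agent satisfies*
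$$
|\Delta_m|\le C\big(m^{-1/4}+\ell^{25}\varepsilon^{1/3}\big).
$$

*Proof.* Split the indices $i<m$ into $d$ groups of size $\ell$. We build one reward for each group.

A group involves $3\ell$ factors, which we list as $\chi^{(k)}(X_{s_k})\in\{-1,0,1\}$ for $1\le k\le3\ell$. Encode them in
$$
\Xi:=\sum_k3^{-k}\chi^{(k)}(X_{s_k}).
$$
Different lists of values give different multiples of $27^{-\ell}$. Hence the sum of the $F_i$ over the group equals $\varphi(\Xi)$, for some $\varphi:\mathbb R\to[-\ell,\ell]$ with Lipschitz constant at most $2\ell\,27^\ell$.

Let $\theta:=m^{-12}$. Let $\tilde\chi^{(k)}$ be a mollification of $\chi^{(k)}$ at radius $m^{-4}$, and let $\psi$ be a smooth probability density supported in $(0,1)$. Set
$$
r(s,x):=c_0\,\theta\,\gamma^{-s}\sum_k3^{-k}\,\psi\Big(\frac{s-s_k}\theta\Big)\,\tilde\chi^{(k)}(x).
$$
For a small constant $c_0$, this function is bounded by $1$ and is $1$-Lipschitz.

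Call a path *good* if two conditions hold for each of the $3m$ factors. First, $X_{s_k}$ is farther than $2m^{-4}$ from the discontinuities of $\chi^{(k)}$. Second, $X$ moves by less than $m^{-4}$ on $[s_k,s_k+\theta]$. On good paths, $G(X)=c_0\theta^2\,\Xi$.

The discontinuities lie on a sphere and on families of parallel hyperplanes spaced at distance of order $m^{-1/2}$. By (A.1) and Doob's inequality, $X^\pi$ fails to be good with probability at most
$$
Cm\,(m^{-4}m^{1/2}+\theta m^8)\le Cm^{-5/2}.
$$
By (A.2), this probability is at most $Cm^{-5/4}$ for any agent.

Now apply the $W_1$ bound to the Lipschitz function $\varphi(\cdot/c_0\theta^2)$, and sum over the groups:
$$
|\Delta_m|\le Cm\cdot m^{-5/4}+Cm^{25}\,27^\ell\varepsilon .
$$
The claim follows from $27^\ell\le27\varepsilon^{-1/3}$ and $m^{25}\le\ell^{25}\varepsilon^{-1/3}$. ∎

**Lemma A.4.** *If $\Gamma\not\equiv0$, there is a test such that, for all large $m$, every agent that follows $\pi$ satisfies $\Delta_m\ge c-CN(A)/\sqrt m$.*

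*Proof.* By continuity, there are $J$, a ball $U$, and vectors $v,w$ with $w^\top\Gamma v\ge c$ on $J\times U$. After perturbing $w$, we may assume that $kv+k'w\neq0$ for all integers $(k,k')\ne(0,0)$. After scaling, we may assume that $|\sigma^\top v|,|\sigma^\top w|\le1$ everywhere. Take
$$
\chi_0(x)=1_U(x)\,\mathsf c\Big(\frac{v\cdot x}{\sqrt h}\Big),\qquad\chi_1(x)=\mathsf s\Big(\frac{v\cdot x}{\sqrt h}\Big)\mathsf c\Big(\frac{w\cdot x}{\sqrt h}\Big),\qquad\chi_2(x)=\mathsf s\Big(\frac{w\cdot x}{\sqrt h}\Big).
$$
Fix $i$, and write $t=t_i$ and $F=F_i$.

**Step 1: freezing the action.** Let $X'$ agree with $X$ up to time $t$ and then hold the action $A_t$, driven by the same noise. Let $\tau$ be the first switch after $t$. The two paths agree up to $\tau$. Given the past at $\tau$, both continuations up to $t+2h$ are within $C\sqrt h$ of the same law in total variation. Hence
$$
|\mathbf EF(X)-\mathbf EF(X')|\le C\sqrt h\;\mathbf P(\tau<t+2h).
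$$
These errors sum over $i$ to at most $C\sqrt h\,N(A)$. It therefore suffices to prove that $\mathbf EF(X')-\mathbf EF(X^\pi)\ge ch$, uniformly in $i$.

**Step 2: the likelihood ratio.** The agent follows $\pi$, so $X_t$ has density $\rho_t$. Given $X_t=x$, the law of $X'$ on $[t,t+2h]$ has density $L:=\sum_a\pi_a(t,x)L^a_{t+2h}$ with respect to the averaged process started at $(t,x)$. Here $L^a$ is the stochastic exponential of $\int_t^\cdot\vartheta_a\cdot dB$. Since $\sum_a\pi_a\vartheta_a=0$,
$$
L-1=\int_t^{t+2h}\sum_a\big(\pi_a(t,x)L^a_s-\pi_a(s,X^\pi_s)\big)\,\vartheta_a(s,X^\pi_s)\cdot dB_s .
$$
By Itô's formula, the difference in parentheses equals $(\sigma^{-1}g_a)(t,x)\cdot(B_s-B_t)$, up to $O(h)$ in $L^2$.

From now on, evaluate $\sigma$ and $\Gamma$ at $(t,x)$, and let $\beta_u:=(B_{t+hu}-B_t)/\sqrt h$. Uniformly in $(t,x)$, we get in $L^2$
$$
L-1=hI+O(h^{3/2}),\qquad I:=\int_0^2(\sigma^{-1}\Gamma\sigma^{-\top}\beta_u)\cdot d\beta_u .
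$$

Also, $(X^\pi_{t+hu}-x)/\sqrt h=\sigma\beta_u+O(\sqrt h)$ in $L^2$. For $u=1,2$, the Gaussians $v\cdot\sigma\beta_u$ and $w\cdot\sigma\beta_u$ have variances bounded above and below. So dropping the $O(\sqrt h)$ term changes $F$ with probability $o(1)$, uniformly. Therefore
$$
\mathbf EF(X')-\mathbf EF(X^\pi)=h\int_U\Psi\Big(t,x,\frac{v\cdot x}{\sqrt h},\frac{w\cdot x}{\sqrt h}\Big)\rho_t(x)\,dx+o(h), \tag{A.6}
$$
where
$$
\Psi(t,x,\alpha,\alpha'):=\mathsf c(\alpha)\,\mathbf E\big[\mathsf s(\alpha+v\cdot\sigma\beta_1)\,\mathsf c(\alpha'+w\cdot\sigma\beta_1)\,\mathsf s(\alpha'+w\cdot\sigma\beta_2)\,I\big].
$$

**Step 3: averaging the phases.** The function $\Psi$ is bounded, is $4$-periodic in $\alpha$ and $\alpha'$, and is continuous away from the jumps of $\mathsf c(\alpha)$. By the Riemann–Lebesgue lemma and the choice of $v$ and $w$, the two phases in (A.6) become uniform on $(\mathbb R/4\mathbb Z)^2$ and independent of $x$ as $h\downarrow0$. This holds uniformly over $t\in J$, because $t\mapsto\rho_t$ is continuous in $L^1$. So we may replace $\Psi$ in (A.6) by its average $\bar\Psi(t,x)$ over both phases.

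The function $\Lambda(y):=\frac14\int_0^4\mathsf c(\alpha)\,\mathsf s(\alpha+y)\,d\alpha$ is the odd triangle wave with $\Lambda'=\mathsf c$. In terms of it,
$$
\bar\Psi=\mathbf E\big[\Lambda(v\cdot\sigma\beta_1)\,\Lambda\big(w\cdot\sigma(\beta_2-\beta_1)\big)\,I\big].
$$
Split $I$ into a function of the increments on $[0,1]$, a function of the increments on $[1,2]$, and the cross term $(\sigma^{-1}\Gamma\sigma^{-\top}\beta_1)\cdot(\beta_2-\beta_1)$. The first two parts contribute nothing, by independence and the oddness of $\Lambda$. Gaussian integration by parts in the cross term gives
$$
\bar\Psi=\mathbf E[\mathsf c(v\cdot\sigma\beta_1)]\;\mathbf E[\mathsf c(w\cdot\sigma\beta_1)]\;w^\top\Gamma v .
$$
Both expectations are at least $2\mathbf P(|\mathcal N|<1)-1>\frac13$. Since $\inf_{t\in J}\int_U\rho_t>0$, the right-hand side of (A.6) is at least $ch$ for small $h$. ∎

*Proof of Theorem 4.3.* Use the test of Lemma A.4 and the rewards of Lemma A.3. As $W_1\le W_p$, every $(\varepsilon,p)$-accurate agent that follows $\pi$ satisfies
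$$
c-CN(A)/\sqrt m\le C\big(m^{-1/4}+\ell^{25}\varepsilon^{1/3}\big).
$$
Since $m\ge\ell$, the right-hand side tends to zero with $\varepsilon$, uniformly in $d$. Hence $N(A)\ge c\sqrt m$ for small $\varepsilon$, and $m\ge\frac d{10}\log(1/\varepsilon)$. ∎

*Proof of Corollary 4.4.* If $\Gamma\not\equiv0$, combine Theorems 4.2 and 4.3. Otherwise, $\sum_ab_ag_a^\top=0$ and $\sum_ag_a=0$, so affine independence forces every $g_a$ to vanish. Then $\bar j_a=\mathcal L\pi_a$. The law of the agent $(X,A)$ in Theorem 4.2 therefore depends on neither the rewards nor $\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### A.3 Examples

*Proof of Proposition 5.1.* Lemma A.3 holds for all agents. So it suffices to find a test for which the conclusion of Lemma A.4 holds for all agents. We may assume $N(A)<\infty$. Take $J=[\frac14,\frac12]$ and
$$
F_i=-\mathsf c(X_{t_i}/\sqrt h)\,\mathsf c(X_{t_i+h}/\sqrt h).
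$$
Let $u_{i,a}(s)$ be the conditional expectation of $F_i$ given the path up to $s$, when action $a$ is held from $s$ onward. Telescoping over the switches gives
$$
\mathbf EF_i(X)=\mathbf E\,u_{i,A_0}(0)+\mathbf E\sum_{s:\,A_s\ne A_{s-}}\big(u_{i,A_s}(s)-u_{i,A_{s-}}(s)\big). \tag{A.7}
$$

The function $P_a(y):=\mathsf c(y)\,\mathbf E\,\mathsf c(y+a\sqrt h+\mathcal N)$ is $4$-periodic, and $\|P_1-P_{-1}\|_\infty\le C\sqrt h$. For both actions, its mean over a period is $\mu(\sqrt h)$, where
$$
\mu(y):=\sum_\omega|\hat{\mathsf c}(\omega)|^2e^{-\omega^2/2}\cos(\omega y)
$$
and $\omega$ runs over the frequencies of period $4$. If $l:=(t_i-s)/h\ge1$, then
$$
-u_{i,a}(s)=\mu(\sqrt h)+\sum_{\omega\ne0}\hat P_a(\omega)\,e^{-\omega^2l/2}\,e^{\mathrm i\omega(X_s/\sqrt h+al\sqrt h)} .
$$
Hence $|u_{i,1}(s)-u_{i,-1}(s)|\le C\sqrt h\,l\,e^{-cl}$. This difference is at most $C\sqrt h$ when $|s-t_i|\le h$, by Girsanov's theorem, and it is zero afterward. So each switch contributes at most $C\sqrt h$ to the sum of (A.7) over $i$.

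The same expansion gives $u_{i,a}(0)=-\mu(\sqrt h)+O(e^{-c/h})$ and, with zero drift, $\mathbf EF_i(X^\pi)=-\mu(0)+O(e^{-c/h})$. Since $\mu(0)-\mu(\sqrt h)\ge ch$, we conclude that $\Delta_m\ge c-CN(A)/\sqrt m$ for large $m$. ∎

*Proof of Proposition 5.2.* Let $\nu$ be the number of switches. Take $w:\mathcal A\to\mathbb R$, $\phi\in\{\cos,\sin\}$, and $k\ge1$. Itô's formula for $-2w(A_s)\phi(kX_s)/(k\sigma_{A_s})^2$ gives
$$
\int_0^1w(A_s)\phi(kX_s)\,ds=\frac2k\int_0^1\frac{w(A_s)}{\sigma_{A_s}}\phi'(kX_s)\,dB_s+O\Big(\frac{\|w\|_\infty(1+\nu)}{k^2}\Big). \tag{A.8}
$$
Choose $r(s,x)=\cos(kx)$ and $f(x)=\sqrt2\,x/k$, where $k=k_0(1+N)$ and $k_0$ is a large constant. By (A.8), $\|kG(X)-M\|_1\le C/k_0$, where
$$
M:=\int_0^1\Big(\sqrt2\,\sigma_{A_s}-\frac{2\sin(kX_s)}{\sigma_{A_s}}\Big)dB_s .
$$
Use Itô's isometry, expand the square, and apply (A.8) to the terms containing $\sin(kX_s)$ and $\cos(2kX_s)$. This gives
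$$
\mathbf EM^2=2\,\mathbf E\int_0^1\big(\sigma_{A_s}^2+\sigma_{A_s}^{-2}\big)\,ds+O(k_0^{-2})\ge\frac{13}3-O(k_0^{-2}).
$$
The same computation for $X^\pi$, whose diffusion coefficient is $1$, gives a variable $M^\pi$ with $\|kG(X^\pi)-M^\pi\|_1\le C/k_0$ and $\mathbf E(M^\pi)^2=4+O(k_0^{-2})$.

Both $M$ and $M^\pi$ have uniformly bounded fourth moments. For large $k_0$ and any coupling of the two, Hölder's inequality yields
$$
\tfrac14\le\mathbf EM^2-\mathbf E(M^\pi)^2\le C\|M-M^\pi\|_2\le C\|M-M^\pi\|_1^{1/3}.
$$
So their laws are at $W_1$ distance at least $c$, with $c$ independent of $k_0$. It follows that $k\,W_1(\operatorname{law}G(X),\eta^\pi)\ge c-C/k_0$. Fixing $k_0$ large enough completes the proof. ∎
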